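# Sharp conditions for the feedback stabilisability of large Gaussian switching systems under arbitrary switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many inputs a large Gaussian discrete-time switching linear system (DTSS) needs to be stabilisable under arbitrary switching. The number $N$ of subsystems is fixed, their $n\times n$ matrices have independent centred Gaussian entries, and the input matrices are arbitrary, independent of those entries, and of rank proportional to $n$. We prove that the best worst-case growth rate achievable by a causal controller that knows the active subsystem converges almost surely, and we obtain the limit from a scalar recursion. When all subsystems have $m\sim\beta n$ inputs and entry variance $\sigma^2/n$, the limit is $\sigma\sqrt{(1-N\beta/(N-1))_+}$, and static linear feedback approaches it. If this limit is positive and two input spaces stay apart in normalised Frobenius distance, designs based on a common quadratic Lyapunov function (CQLF) are strictly worse.

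## 1. INTRODUCTION

This paper is concerned with the number of inputs that a DTSS needs to be stabilisable under arbitrary switching for most values of its parameters. Haimovich and Braslavsky [1] studied this question through Lie-algebraic solvability. Their analysis rests on the integer
$$p=n-\sum_{i=1}^N(n-m_i),$$
where $m_i$ is the number of inputs of subsystem $i$. They proved that almost every DTSS with $p\ge n/2$ can be made stable and simultaneously triangularisable by feedback. As they observed, this requires many inputs. Their result leaves open what feedback can achieve with fewer, and what is lost by insisting on solvability or on a CQLF.

Later work has concentrated on individual systems. The best achievable growth rate was introduced as a measure of stabilisability [2], and hierarchies of matrix inequalities characterise stabilisability exactly [3, 4]. Picchiotti, Alves Lima and Girard [5] characterised the systems whose best rate is zero. Positive rates are harder to determine. Static linear feedback can be insufficient [6], CQLFs can be conservative [7], and approximating the rate is NP-hard even without inputs [8].

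In the present paper, we evaluate the best rate for large Gaussian systems. Theorem 1 allows different numbers of inputs and different variances. When these are equal, the answer depends on the same integer $p$:
$$\text{best rate}=\sigma\sqrt{\frac{(-p)_+}{(N-1)n}}+o(1).$$
Theorem 2 shows that, in this case, static gains computed from a bounded number of Riccati steps approach the best rate. Theorem 3 shows that CQLF designs do not, provided that the limit is positive and the input spaces stay apart. For $\sigma>1$, the resulting threshold for stabilisability is
$$\frac mn=\Big(1-\frac1N\Big)\Big(1-\frac1{\sigma^2}\Big).$$

The proofs use several existing ideas. Averaged Riccati recursions are classical for jump systems [9], and transform methods have been applied to Riccati recursions with freshly sampled random coefficients [10]. Here the same matrices act at every step, and an adversary chooses their order. We handle the repetition by the Haar-unitary device used for powers of R-diagonal operators [11]. We handle the adversary by optimising over all distributions of switching words. The usual comparison between mean-square and worst-case growth loses a factor $\sqrt N$ [12]. For static gains, we remove this factor through a symmetry argument and an inequality of Haagerup–Bożejko type [13, 14].

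**Notation.** We write $\underline N=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. A prime denotes transpose, a star adjoint, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The subscripts min and max indicate extrema over $\underline N$. The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line.

## 2. PROBLEM FORMULATION

We study the DTSS
$$x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $i(k)\in\underline N$, and $B_i\in\mathbb R^{n\times m_i}$ of full column rank. A *controller* knows the system matrices and selects $u_k$ as an arbitrary function of $x_0,i(0),\dots,i(k)$. Static linear feedback is the case $u_k=K_{i(k)}x_k$, for which we write $A_i^{\rm cl}=A_i+B_iK_i$.

**Definition 1 (Rates).** A controller *attains* $\rho>0$ if there is $M$ such that $|x_k|\le M\rho^k|x_0|$ for all $k$, all $x_0$ and all switching sequences. We define:

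- $\gamma_n$, the infimum of the rates attained by controllers;
- $\gamma_n^{\rm lin}$, the same infimum over static linear feedback, that is, the infimum of the joint spectral radius (JSR) of $\{A_i^{\rm cl}\}$;
- $\gamma_n^{\rm quad}$, the infimum of those $\rho$ for which some $K_i$ and $H>0$ satisfy $(A_i^{\rm cl})'HA_i^{\rm cl}\le\rho^2H$ for all $i$.

Thus $\gamma_n\le\gamma_n^{\rm lin}\le\gamma_n^{\rm quad}$. The DTSS is exponentially stabilisable under arbitrary switching exactly when $\gamma_n<1$.

The following assumption holds throughout.

**Assumption 1.** The number $N\ge2$ is fixed and $n\to\infty$. The entries of $A_1,\dots,A_N$ are independent, and those of $A_i$ have law $\mathcal N(0,\sigma_i^2/n)$, with $\sigma_i>0$ fixed. The $B_i$ are deterministic, and $m_i/n\to\beta_i\in(0,1)$.

Random $B_i$ independent of the $A_j$ are covered by conditioning. We set
$$\kappa_i=1-\beta_i,\qquad \lambda=\sum_i\kappa_i=1-\lim p/n.$$
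We call the DTSS *balanced* if $m_i=m$ and $\sigma_i=\sigma$ for all $i$, and we then drop the subscripts of $\beta_i$ and $\kappa_i$.

Let $P_i$ be the orthogonal projection onto $\operatorname{img}B_i$, and let $E_i=I-P_i$. For $X>0$, define
$$\Pi_i(X)=I-(P_iXP_i+E_i)^{-1}P_iX,\qquad \mathcal S_i(X)=\Pi_i(X)^*X\,\Pi_i(X).$$
The Schur complement formula gives
$$\langle x,\mathcal S_i(X)x\rangle=\min_{v\in\operatorname{img}P_i}\langle x+v,X(x+v)\rangle,\qquad \mathcal S_i(X)=(E_iX^{-1}E_i)^{-1},\tag{2}$$
where the last inverse is taken on $\operatorname{img}E_i$ and extended by zero. Hence $\mathcal S_i$ is monotone, positively homogeneous and superadditive, and $\mathcal S_i(X)\le X$. These statements hold on any Hilbert space.

## 3. PREVIOUS RESULTS

### 3.1 The Structural Condition

If $p>0$, feedback can assign a common eigenvector with arbitrary corresponding eigenvalues [1, Lemma 2]. For generic systems with $p\ge n/2$, this step can be repeated until the closed loop is triangular [1, Theorem 2]. With equal numbers of inputs, the latter condition reads $m/n\ge1-1/(2N)$.

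A dimension count shows that this method is unavailable when $\lambda>1$. A common closed-loop eigenvector $v\in\mathbb C^n$ satisfies $E_iA_iv=\mu_iE_iv$ for some scalars $\mu_i$. These are $n-p$ independent linear conditions on $(A_i)$, whereas $([v],\mu)$ has $n-1+N$ parameters. If $p\le-N$, the tuples admitting a solution lie in a proper algebraic set. Almost surely, therefore, no feedback yields a solvable Lie algebra.

### 3.2 Random Matrices and Free Probability

We work in von Neumann algebras with a faithful normal tracial state $\tau$, and write $\|x\|_2=\tau(x^*x)^{1/2}$. Background can be found in [15, 16].

For $x\ge0$ and $s>0$, let $T_x(s)=\tau(x(x+s)^{-1})$. If $x\neq0$, this function decreases strictly from the trace of the support of $x$ to $0$. For invertible $x\ge0$ and $0<t<1$, define
$$q_x(t)=\frac{ts}{1-t},\qquad\text{where }T_x(s)=t.$$
Then $1/q_x(t)$ is the value at $-t$ of Voiculescu's $S$-transform. Directly from the definition,
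$$q_x(0+)=\tau(x),\qquad q_{x^{-1}}(t)=1/q_x(1-t).\tag{3}$$

Let $c_1,\dots,c_N$ be $*$-free standard circular elements, free from the matrix algebra $M_n$ with its normalised trace. We use four known facts.

**(F1) Norm bound.** For each fixed $*$-polynomial $f$, almost surely
$$\|f((A_i),(P_i))\|\le\|f((\sigma_ic_i),(P_i))\|+o(1).$$
This follows from a theorem of Fan, Sun and Wang [17, Section 4.2], which extends [18]. Their theorem concerns a fixed self-adjoint polynomial in independent GOE matrices and bounded deterministic matrices. Almost surely, its spectrum eventually lies within any given distance of the spectrum obtained on replacing the GOE matrices by free semicircular elements, free from the deterministic matrices. To obtain (F1), realise $A_i/(\sqrt2\sigma_i)$ as the off-diagonal block of a GOE matrix of size $2n$, and consider $f^*f$ in the upper corner.

**(F2) Compound Poisson laws.** Let the $y_j$ belong to an algebra free from the $c_i$. The joint free cumulant of $c_{i_1}^*y_1c_{i_1},\dots,c_{i_r}^*y_rc_{i_r}$ is $\tau(y_1\cdots y_r)$ if $i_1=\dots=i_r$, and zero otherwise.

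In particular, let $y_i\ge0$, $z=\sum_ic_i^*y_ic_i$, $s>0$ and $g=\tau((z+s)^{-1})$. Then the Marchenko–Pastur equation holds:
$$1/g=s+\sum_i\tau\big(y_i(1+gy_i)^{-1}\big).\tag{4}$$
If the $y_i$ are projections with total trace $\nu$, then $z$ is free Poisson of rate $\nu$. Its law has mass $\min\{1,\nu\}$ in $[(\sqrt\nu-1)^2,(\sqrt\nu+1)^2]$, and the remaining mass at $0$.

**(F3) Compression.** If a nonzero projection $e$ is free from an invertible $x\ge0$, then $q_{exe}(t)=q_x(\tau(e)t)$. The left side is computed in the corner algebra, with trace $\tau/\tau(e)$.

**(F4) Free projections.** If $e_1,e_2$ are free projections, the kernel of $e_1+e_2$ has trace $(1-\tau(e_1)-\tau(e_2))_+$.

## 4. MAIN RESULTS

Section 4.1 reduces the control problem to operator inequalities in a free model. Section 4.2 finds the optimal rate. Sections 4.3 and 4.4 treat static linear feedback and CQLFs.

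### 4.1 Reduction to a Free Model

Fix a horizon $k$ and an initial state $x$. A controller then amounts to a family $u$ of inputs indexed by the nonempty words of length at most $k$. The state $x_w$ reached under $w\in\underline N^k$ is linear in $(x,u)$. For a probability distribution $\pi$ on $\underline N^k$, define $X_\pi\ge0$ by
$$x'X_\pi x=\inf_u\sum_w\pi_w|x_w|^2.$$
For strictly positive $\pi$, let $\pi_i$ be the probability that the first letter is $i$, and let $\pi^i$ be the conditional law of the other letters. When the $X_{\pi^i}$ are invertible, dynamic programming gives
$$X_\pi=\sum_i\pi_iA_i'\,\mathcal S_i(X_{\pi^i})A_i,\qquad X_\pi=I\ \text{ at horizon }0.\tag{5}$$

The relatively open sets $\{\pi:\pi<2\tilde\pi\}$, with $\tilde\pi$ a strictly positive distribution, cover the simplex. Hence there is a finite set $G_k$ of strictly positive distributions, independent of $n$, such that every $\pi$ satisfies $\pi\le2\tilde\pi$ for some $\tilde\pi\in G_k$. In that case $X_\pi\le2X_{\tilde\pi}$.

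**Lemma 1.** Let $\mu=\max_{\pi\in G_k}\min\operatorname{spec}X_\pi$ and $M=2\max_{\pi\in G_k}\|X_\pi\|$. Then $\mu\le\gamma_n^{2k}\le M$. Moreover, for every controller and every $x_0$, some switching sequence gives $|x_{jk}|^2\ge\mu^j|x_0|^2$ for all $j\geq1$.

*Proof.* For any $u$, some word satisfies $|x_w|^2\ge\mu|x|^2$. Choosing such a word in each successive block of length $k$ proves both lower bounds.

The sum $\sum_w\pi_w|x_w|^2$ is convex in $u$ and linear in $\pi$, and the simplex is compact. By the minimax theorem,
$$\inf_u\max_w|x_w|^2=\max_\pi x'X_\pi x\le M|x|^2.$$
Let $\rho^{2k}>M$. By compactness of the sphere, finitely many families $u$, scaled by $|x|$, suffice to achieve $\max_w|x_w|\le\rho^k|x|$ for all $x$. The intermediate states are then $O(|x|)$. Repeating this in blocks attains $\rho$. ∎

We now adjoin a Haar unitary $U$, free from $\mathcal C=W^*(M_n,c_1,\dots,c_N)$, and set
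$$a_i=\sigma_ic_iU.$$
By unitary invariance, the $c_iU$ are again $*$-free circular elements, free from $M_n$. So (F1) holds with $a_i$ in place of $\sigma_ic_i$. The *free model* is obtained by substituting $a_i,a_i^*$ for $A_i,A_i'$.

Since $\tau(U^j)=0$ for $j\ne0$, the algebras $U^{-j}\mathcal CU^j$, $j\ge0$, are free. Let $\mathcal D$ be generated by those with $j\ge1$. Then
$$\mathcal D,\ M_n,\ c_1,\dots,c_N\ \text{ are $*$-free},\qquad a_i^*\,W^*(\mathcal D,M_n)\,a_i\subset\mathcal D.\tag{6}$$
Consequently, recursion (5) stays in $\mathcal D$. Each step acts on elements that are free from the $c_i$ and $P_i$, although the same subsystems are used at every step.

Consider expressions formed from $A_i,A_i',P_i$ and constants independent of $n$ by sums, products and inversions. Call such an expression *admissible* if each inversion is applied to a self-adjoint expression whose free value is at least $1/C$ for large $n$. We write $f(A)$ and $f(a)$ for the matrix and free values.

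**Lemma 2.** Let $f$ be admissible.

(a) Almost surely, $f(A)$ is defined for large $n$ and $\|f(A)\|\le\|f(a)\|+o(1)$. If $f$ is self-adjoint, then also $\min\operatorname{spec}f(A)\ge\min\operatorname{spec}f(a)-o(1)$.

(b) There are $n_0$ and polynomials $f_d$, independent of $n$ and of degree at most $Cd^C$, such that $\|f(a)-f_d(a)\|\le e^{-d}$ for all $d\ge1$ and $n\ge n_0$.

*Proof.* We prove (b) by induction on the expression, together with the almost sure bound $\limsup_n\|f(A)-f_d(A)\|\le e^{-d}$. These two bounds and (F1) give the norm estimate in (a), on letting $d\to\infty$. Applying that estimate to $M-f$, for a large constant $M$, gives the spectral estimate.

For sums and products, combine approximants of index $d+O(1)$. For an inversion, suppose that $0<\mu\le f(a)\le M$. Then $\|1-f(a)/M\|\le1-\mu/M$, and by induction the same bound holds for $f(A)$ up to $o(1)$. Truncate
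$$f^{-1}=M^{-1}\sum_{j\ge0}(1-f/M)^j$$
after $O(d)$ terms, and replace $f$ by an approximant of index $O(d)$. ∎

If $\lambda>1$, then $X_\pi$ is admissible for each strictly positive $\pi$. Indeed, $\mathcal S_i(1)=E_i$, and $\sum_ic_i^*E_ic_i\ge1/C$ by (F2), so (5) preserves positive lower bounds.

### 4.2 The Optimal Rate

Suppose that $\lambda>1$. Define functions on $[0,1]$ by $F_0=1$ and
$$F_{k+1}(t)=\min_\theta\sum_{i=1}^N\frac{\theta_i\,F_k(\beta_i+t\theta_i)}{\sigma_i^2(\kappa_i-t\theta_i)}.\tag{7}$$
The minimum is over probability vectors $\theta$ with $t\theta_i<\kappa_i$ for all $i$. The vector $\theta_i=\kappa_i/\lambda$ is always feasible. Set
$$\gamma=\lim_{k\to\infty}F_k(0)^{-1/(2k)}\quad\text{if }\lambda>1,\qquad\gamma=0\quad\text{if }\lambda\le1.$$

**Theorem 1.** Under Assumption 1, $\gamma$ is well defined and $\gamma_n\to\gamma$ almost surely. We have $\gamma>0$ exactly when $\lambda>1$. In the balanced case,
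$$\gamma=\sigma\sqrt{\Big(1-\frac{N\beta}{N-1}\Big)_+}.\tag{8}$$
Moreover, let $0<\rho<\gamma$. Almost surely, for large $n$, every controller and every $x_0\ne0$ admit a switching sequence with $\limsup_k|x_k|^{1/k}\ge\rho$.

The proof requires three lemmas. The first concerns only the scalar recursion.

**Lemma 3.** Let $\lambda>1$. Each $F_k$ is positive, nondecreasing in $t$, and jointly continuous in $t$ and $(\beta_i)$. Furthermore:

(a) $\gamma$ exists in $(0,\infty)$, and $1/C\le\gamma^{2k}F_k(t)\le C$ for all $k$ and $t$.

(b) $\gamma^2\le\sigma_{\max}^2(\lambda-1)/\beta_{\min}$.

(c) In the balanced case, the uniform vector is a minimiser in (7), and (8) holds.

*Proof.* Extend the objective in (7) by $+\infty$ outside the feasible set. By induction, it is a continuous map into $(0,\infty]$, nondecreasing in $t$. Minimising over the compact simplex gives the first assertions.

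(a) We first show that minimisers stay away from the poles. Let $\eta=(1-1/\lambda)\kappa_{\min}$. The choice $\theta_i=\kappa_i/\lambda$ gives
$$F_{k+1}(t)\le\frac{F_k(1-\eta)}{\sigma_{\min}^2\eta}.\tag{9}$$
Suppose that a minimiser has $d_i:=\kappa_i-t\theta_i<\eta$. Then $\theta_i\ge\kappa_i/\lambda$, and the $i$th term of (7) is at least $\kappa_iF_k(1-\eta)/(\lambda\sigma_{\max}^2d_i)$. Comparison with (9) shows that all minimisers satisfy $d_i\ge\eta_0$, with $\eta_0>0$ independent of $k$ and $t$.

Fix $L>1/(\eta_0\beta_{\min})$. We claim that $t^{-L}F_k(t)$ is nonincreasing on $(0,1]$. This is clear for $k=0$. Assume it for $k$, and use a minimiser for $t$ as a trial vector at $(1+h)t\le1$. Since $t\theta_i/(\beta_i+t\theta_i)\le\kappa_i$, we obtain
$$F_{k+1}((1+h)t)\le\frac{(1+h\kappa_{\max})^L}{1-h/\eta_0}F_{k+1}(t)\le(1+h)^LF_{k+1}(t)$$
for all small $h>0$, uniformly in $t$. The last inequality uses $L\kappa_{\max}+1/\eta_0<L$. This proves the claim.

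By (9), the claim, and (7) at $t=0$,
$$F_{k+1}(1)\le CF_k(1)\le CF_k(\beta_{\min})\le CF_{k+1}(0).$$
The map $F_k\mapsto F_{k+1}$ is monotone and homogeneous. Hence $F_k(0)$ is supermultiplicative and $F_k(1)$ is submultiplicative. By Fekete's lemma, $\gamma$ exists and
$$F_k(0)\le\gamma^{-2k}\le F_k(1)\le CF_k(0).$$

(b) Let $D=(\lambda-1)/\beta_{\min}$ and $J=\{t\in[0,1]:\lambda-t\le D\}$, which contains $1$. For $t\in J$ and feasible $\theta$, choose $i$ with $\theta_i\ge\kappa_i/\lambda$. Then $d_i\le\kappa_iD/\lambda\le\theta_iD$. Also $\beta_i+t\theta_i=1-d_i$ lies in $J$, because
$$\lambda-1+d_i\le\beta_{\min}D+\kappa_{\max}D=D.$$
Therefore $\min_JF_{k+1}\ge\min_JF_k/(\sigma_{\max}^2D)$, and (b) follows from (a).

(c) Let $\phi(t)=\beta+t/N$, with iterates $\phi^j$. We show by induction that
$$F_k(t)=\prod_{j=1}^k\frac1{\sigma^2(1-\phi^j(t))}.$$
Given this formula, the summands of (7) are the same function evaluated at the different $\theta_i$. That function is convex, being a product of nonnegative, nondecreasing convex functions. So the uniform vector is optimal, which gives the formula for $k+1$. Evaluating at the fixed point $N\beta/(N-1)$ of $\phi$ yields (8). ∎

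For the free model at size $n$, write $\hat\beta_i=m_i/n$ and $\hat\kappa_i=1-\hat\beta_i$. Let $\hat F_k$ be defined by (7) with these values.

**Lemma 4.** Let $X\in\mathcal D$ be positive and invertible.

(a) For $0<t<\hat\kappa_i$, we have $T_{\mathcal S_i(X)}(r)=t$ if and only if $rt=(\hat\kappa_i-t)\,q_X(\hat\beta_i+t)$.

(b) $\|\mathcal S_i(X)\|\le\tau(X)/\hat\beta_i$.

(c) Let $Z=\sum_ia_i^*y_ia_i$ be invertible, with $0\le y_i\in W^*(\mathcal D,M_n)$. For $0<t<1$, the unique solution of $\sum_iT_{\sigma_i^2y_i}(r)=t$ is $r=q_Z(t)/t$.

*Proof.* (a) Regard $Y=\mathcal S_i(X)$ as an element of the corner cut out by $E_i$. By (2), (3), (6) and (F3),
$$q_Y(v)=\frac1{q_{X^{-1}}(\hat\kappa_i(1-v))}=q_X(\hat\beta_i+\hat\kappa_iv).$$
Now use $T_{\mathcal S_i(X)}=\hat\kappa_iT_Y$ and put $v=t/\hat\kappa_i$.

(b) Represent the free pair $X,E_i$ on its free product Hilbert space. Let $e$ project onto the span of the reduced words that begin with a centred element of $W^*(X)$. Left multiplication on reduced words gives
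$$(1-e)X(1-e)=\tau(X)(1-e),\qquad eE_ie=\hat\kappa_ie.$$
Using $\|z^*z\|=\|zz^*\|$, these identities imply $1-e\le\tau(X)X^{-1}$ and $E_ieE_i\le\hat\kappa_iE_i$. Hence
$$\tau(X)E_iX^{-1}E_i\ge E_i(1-e)E_i\ge\hat\beta_iE_i,$$
and (2) gives the bound.

(c) Conjugation by $U$ preserves laws, so (4) applies to $Z$, with $\sigma_i^2y_i$ in place of $y_i$. If $T_Z(s)=t$, then $sg=1-t$ and $1/g=q_Z(t)/t$. Multiplying (4) by $g$ gives the stated equation. Uniqueness follows from strict monotonicity. ∎

**Lemma 5.** Let $\lambda>1$. There is $C$, independent of $k$, such that the following hold in the free model for each horizon $k\ge1$ and all $n\ge n_0(k)$.

(a) $X_\pi\le C\gamma^{2k}$ for every strictly positive $\pi$.

(b) $X_\pi\ge\gamma^{2k}/C$ for some $\pi\in G_k$. In the balanced case, this bound also holds for the uniform distribution.

*Proof.* We first prove by induction that
$$\inf_{\pi>0}\frac1{q_{X_\pi}(t)}=\hat F_k(t),\qquad0<t<1.\tag{10}$$
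The case $k=0$ is clear. Let $\pi$ have horizon $k+1$, and apply Lemma 4(c) to (5). Write the $i$th summand of the resulting equation as $t\theta_i$. Then $\theta$ is a feasible probability vector, and Lemma 4(a) gives
$$\frac{\pi_i}{q_{X_\pi}(t)}=\frac{\theta_i}{\sigma_i^2(\hat\kappa_i-t\theta_i)\,q_{X_{\pi^i}}(\hat\beta_i+t\theta_i)}.\tag{11}$$
Summing over $i$ yields $1/q_{X_\pi}(t)\ge\hat F_{k+1}(t)$.

Conversely, take any strictly positive feasible $\theta$ and any strictly positive $\pi^1,\dots,\pi^N$. Let $1/q$ be the sum of the right sides of (11), and let $\pi_i$ be $q$ times the $i$th of them. By Lemma 4(a), $r=q/t$ solves the equation in Lemma 4(c). Hence $q_{X_\pi}(t)=q$. Optimising over $\theta$ and the $\pi^i$ proves (10).

For fixed $k$, we have $\hat F_k\to F_k$ uniformly. So Lemma 3(a) holds for $\hat F_k$ when $n$ is large, with twice the constant.

(a) By (3) and (10), $\tau(X_{\pi^i})\le1/\hat F_{k-1}(0)\le C\gamma^{2k}$. Now apply (5), Lemma 4(b) and $\|a_i\|=2\sigma_i$.

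(b) Fix $0<\delta<\kappa_{\min}$ with $\lambda-2N\delta>1$. By (10), some distribution of horizon $k-1$ gives an element $X$ with $q:=q_X(1-\delta)\ge\gamma^{2k}/C$. In the balanced case the uniform distribution does so, because it produces $\theta_i=1/N$ at each step, and this is optimal by Lemma 3(c).

By Lemma 4(a), $T_{\mathcal S_i(X)}(r_i)=\hat\kappa_i-\delta$ for some $r_i\ge\delta q$. Let $e_i$ be the spectral projection of $\mathcal S_i(X)$ for $[r_i,\infty)$. Then
$$\hat\kappa_i-\delta\le\tau(e_i)+\tfrac12(\hat\kappa_i-\tau(e_i)),$$
so $\tau(e_i)\ge\hat\kappa_i-2\delta$. Prefix an independent uniform letter to the chosen distribution. The resulting $\pi$ satisfies
$$X_\pi\ge\frac{\sigma_{\min}^2\delta q}{N}\,U^*\Big(\sum_ic_i^*e_ic_i\Big)U.$$
The sum is free Poisson with rate at least $\lambda-2N\delta-o(1)$. Since $\lambda-2N\delta>1$, it is bounded below by $1/C$. Finally, replace $\pi$ by some $\tilde\pi\in G_k$ with $\pi\le2\tilde\pi$. This loses at most a factor $2$, because (5) is monotone and homogeneous in the weights of the words. ∎

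*Proof of Theorem 1.* Let $\lambda>1$ and fix $k$. Since $G_k$ is finite, Lemma 2 transfers the bounds of Lemma 5 to the matrices. By Lemma 1, almost surely for large $n$,
$$\gamma^{2k}/C\le\gamma_n^{2k}\le C\gamma^{2k},$$
with $C$ independent of $k$. Letting $n\to\infty$ and then $k\to\infty$ proves convergence. The last assertion of the theorem follows from the last assertion of Lemma 1, with $k$ large.

Let $\lambda\le1$. Deleting columns of the $B_i$ cannot decrease $\gamma_n$. Delete columns so that all $\beta_i$ are multiplied by a common factor and $\lambda$ becomes $1+\varepsilon$. The new $\beta_{\min}$ stays bounded away from zero as $\varepsilon\to0$. The preceding case and Lemma 3(b) give $\limsup\gamma_n^2\le C\varepsilon$. Hence $\gamma_n\to0$. Formula (8) follows from this and Lemma 3(c). ∎

Consider a balanced system with $\sigma>1$. By Theorem 1, it is almost surely stabilisable for large $n$ if
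$$\beta>\Big(1-\frac1N\Big)\Big(1-\frac1{\sigma^2}\Big).\tag{12}$$
Under the reverse strict inequality, no controller keeps even one nonzero initial state bounded under all switching sequences.

By the circular law, each $A_i$ has about $(1-\sigma^{-2})n$ unstable eigenvalues. Thus (12) is the structural condition $p>0$ with $n$ replaced by the number of unstable eigenvalues. For example, when $N=2$ and $\sigma^2=2$, the threshold is $n/4$ inputs, whereas the condition of [1] requires $3n/4$.

### 4.3 Optimality of Static Linear Feedback

The controller in Lemma 1 is nonlinear and has memory. In the balanced case, neither feature is needed asymptotically. Define
$$\mathcal R(X)=\frac1N\sum_iA_i'\,\mathcal S_i(X)A_i.$$

> **Algorithm 1: Static feedback design**
>
> **Data:** $A_i,B_i$, a target rate $\rho$, and a horizon $k$.
>
> 1. Set $X_0=I$ and iterate $X_{j+1}=\mathcal R(X_j)$.
> 2. Set $H=\big(\sum_{j=0}^{k-1}\rho^{2j}X_j^{-1}\big)^{-1}$.
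> 3. Output $K_i=-(B_i'HB_i)^{-1}B_i'HA_i$.

**Theorem 2.** In the balanced case, $\gamma_n^{\rm lin}\to\gamma$ almost surely. If $\rho>\gamma>0$, there is $k$, independent of $n$, for which the gains of Algorithm 1 almost surely satisfy
$$\limsup_{n\to\infty}\operatorname{JSR}\{A_i+B_iK_i\}\le\rho.$$

For a fixed target rate, the design therefore takes $O(n^3)$ arithmetic operations. The proof uses the following version of the inequalities in [13, 14].

**Lemma 6.** Let $P\in M_n$ be a projection with $\tau(P)=b\in(0,1)$. Every polynomial $x$ of degree at most $d$ in the $a_i$, $a_i^*$ and $P$ satisfies
$$\|x\|\le\frac{(d+1)^{3/2}}{\sqrt{b(1-b)}}\,\|x\|_2.$$

*Proof.* Write the $a_i$ in terms of $2N$ free semicircular elements $s_j$. Let $\mathcal B=\operatorname{span}\{P,1-P\}$, with the trace inner product. The GNS space of these elements is the Fock space [19]
$$\bigoplus_{r\ge0}\mathcal B\otimes(\mathbb C^{2N}\otimes\mathcal B)^{\otimes r}.$$
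Here $\mathcal B$ acts on the first factor and $s_j=l_j+l_j^*$, where $l_j\xi=1\otimes e_j\otimes\xi$ and $(e_j)$ is the standard basis. For $z\in\mathcal B$, we have $l_i^*zl_j=\delta_{ij}\tau(z)$.

This relation shows, by induction on the degree, that $x=\sum_{r\le d}W(\xi_r)$. Here the $\xi_r$ are the components of the vector $x1$, and $W$ is the linear map
$$W(z_0\otimes e_{j_1}\otimes\dots\otimes e_{j_r}\otimes z_r)=\sum_{h=0}^rz_0l_{j_1}\cdots l_{j_h}\,z_h\,l_{j_{h+1}}^*\cdots l_{j_r}^*z_r.$$
Expand $\xi_r$ using the orthonormal basis $P/\sqrt b$, $(1-P)/\sqrt{1-b}$ of $\mathcal B$. For $z$ in this basis, the operators $zl_j$ are isometries with mutually orthogonal ranges. The same is true of their products $L_\mu$ of any given length.

The $h$th term of $W(\xi_r)$ has the form $\sum_z\sum_{\mu,\nu}\xi_{\mu z\nu}L_\mu zL_\nu^*$. Its norm is therefore at most
$$\sum_z\|z\|\Big(\sum_{\mu,\nu}|\xi_{\mu z\nu}|^2\Big)^{1/2}\le\frac{\|\xi_r\|}{\sqrt{b(1-b)}}.$$
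Sum over $h$ and $r$, and use $\sum_r\|\xi_r\|^2=\|x\|_2^2$. ∎

*Proof of Theorem 2.* Let $\rho>\gamma>0$, and work in the free model. The element $X_k$ is $X_\pi$ for uniform $\pi$. By Lemma 5, we can fix $k$ such that $X_k\le\rho^{2k}/2$ for large $n$. The constants below may depend on $k$ and $\rho$.

*Step 1: an averaged bound.* Put $Y_j=\rho^{-2j}X_j$ and $H^+=(\sum_{j=1}^kY_j^{-1})^{-1}$. Since $Y_k\le Y_0$, we have $H^+\le H$. Also,
$$\langle x,Hx\rangle=\min\Big\{\sum_{j<k}\langle x^j,Y_jx^j\rangle:\ \sum_{j<k}x^j=x\Big\},$$
and the same formula holds for $H^+$ with $Y_{j+1}$ in place of $Y_j$.

Split $x$ optimally for $H^+$. Apply to each $x^j$ the input that is optimal for $Y_j$ in (2), and add these inputs. Since $\mathcal R(Y_j)=\rho^2Y_{j+1}$, this gives
$$\mathcal R(H)\le\rho^2H^+\le\rho^2H.\tag{13}$$
The closed-loop elements are $g_i=\Pi_i(H)a_i$, and $\mathcal R(H)=N^{-1}\sum_ig_i^*Hg_i$. Write $g_w=g_{w_\ell}\cdots g_{w_1}$. Iterating (13) and using $1/C\le H\le1$, we obtain
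$$N^{-\ell}\sum_{|w|=\ell}\|g_w\|_2^2\le C\rho^{2\ell}.\tag{14}$$

*Step 2: all words have the same law.* Let $Z_w=g_w^*g_w$. We claim that $Z_w\in\mathcal D$, and that the joint law of $(Z_w,X_0,\dots,X_{k-1})$ depends on $w$ and the $P_i$ only through $|w|$ and $m/n$. We have
$$Z_{iw}=a_i^*\,\Pi_i(H)^*Z_w\Pi_i(H)\,a_i,\qquad X_{j+1}=\frac1N\sum_la_l^*\mathcal S_l(X_j)a_l.$$
By (6), these elements lie in $\mathcal D$ if $Z_w$ does. By (F2), their joint cumulants involve only the laws of $(Z_w,X_0,\dots,X_{k-1},P_l)$, for one index $l$ at a time.

Each $P_l$ is free from $\mathcal D$ and has trace $m/n$. Those laws are therefore the same for all $l$, and are determined by $m/n$ and the law of $(Z_w,X_0,\dots,X_{k-1})$. This proves the induction step in $|w|$. For the empty word, the same argument without $Z_w$ applies successively to $(X_0,\dots,X_j)$.

Consequently, (14) gives $\|g_w\|_2\le C\rho^\ell$ for *every* word of length $\ell$. Since $\tau$ is faithful, the law of $Z_w$ also determines $\|g_w\|$. We may therefore estimate this norm in the model in which all $P_i$ are equal.

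*Step 3: the operator norm.* In that model, replace each $g_i$ by its approximant from Lemma 2(b), with $d$ a sufficiently large multiple of $\ell$. The product of the approximants has degree at most $C\ell^C$. It differs from $g_w$ in norm by at most $\ell C^\ell e^{-d}\le\rho^\ell$. Lemma 6 now gives
$$\|g_w\|\le C\ell^C\rho^\ell,$$
uniformly in $w$, $\ell$ and large $n$.

By Step 2, this bound also holds for the original $P_i$. For fixed $\ell$, apply Lemma 2(a) to the $N^\ell$ words. It follows that $\limsup_n\operatorname{JSR}\le(C\ell^C)^{1/\ell}\rho$. Let $\ell\to\infty$.

Together with Theorem 1, this proves the result when $\gamma>0$. When $\gamma=0$, delete the same number of columns from each $B_i$ so that (8) becomes positive and arbitrarily small. ∎

Because the input matrices are arbitrary, these theorems also cover controllers that cannot observe the active subsystem.

**Corollary 1.** Let all entries of the $A_i$ and $B_i$ be independent $\mathcal N(0,\sigma^2/n)$ variables, with $m_i=\lfloor\beta n\rfloor$ and $0<\beta<1$. Restrict $u_k$ to depend on $x_0,i(0),\dots,i(k-1)$ only. Then both the optimal rate and $\inf_K\operatorname{JSR}\{A_i+B_iK\}$ converge almost surely to
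$$\sigma\sqrt{1-\frac{\beta}{N-1}}.$$

*Proof.* Consider the state $z=(x,u)\in\mathbb R^{n+m}$. Complete $[A_i,B_i]$ to a square matrix by independent Gaussian rows of the same variance, and use the common input matrix $[0,I_m]'$. A controller for this DTSS selects $u_{k+1}$ freely after observing $i(k)$. Up to a scalar factor tending to $1$, the DTSS is balanced, with parameters $\sigma\sqrt{1+\beta}$ and $\beta/(1+\beta)$. Substituting these in (8) gives the stated value.

Suppose that a restricted controller attains $\rho$ for (1). Since the $B_i$ have full column rank, $u_k$ and hence $z_k$ are $O(\rho^k)$. The last assertion of Theorem 1 gives the lower bound.

For the upper bound, apply Theorem 2 to the enlarged DTSS. The map $\Pi_i(H)$ does not depend on $i$ and has the form $(x,u)\mapsto(x,Kx)$. Its range is invariant under the closed loop, which acts there as $A_i+B_iK$. ∎

### 4.4 Conservatism of Common Quadratic Lyapunov Functions

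**Theorem 3.** Consider the balanced case with $\beta<1-1/N$. The following hold almost surely.

(a) $\limsup\gamma_n^{\rm quad}\le\sqrt N\,\gamma$.

(b) If $\liminf n^{-1}\operatorname{tr}(P_1-P_2)^2>0$, then $\liminf\gamma_n^{\rm quad}\ge(1+\varepsilon)\gamma$ for a deterministic $\varepsilon>0$ that does not depend on $\sigma$.

(c) If the $B_i$ are independent standard Gaussian matrices, independent of the $A_j$, then (b) applies and
$$\liminf\gamma_n^{\rm quad}\ge\sigma(1-\sqrt\kappa)\,\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.$$

*Proof.* (a) For $\rho>\gamma$, Lemma 2 gives $X_k\le\rho^{2k}I$ for the matrices, with $k$ as in Theorem 2. Hence (13) holds for them, and it implies $(A_i^{\rm cl})'HA_i^{\rm cl}\le N\rho^2H$.

For the lower bounds, take any gains and any $H>0$ with $(A_i^{\rm cl})'HA_i^{\rm cl}\le\rho^2H$. Let $Q=H^{-1}/\operatorname{tr}H^{-1}$ and $\varphi(Z)=\operatorname{tr}(QZ)$. Then $A_i^{\rm cl}Q(A_i^{\rm cl})'\le\rho^2Q$. Since $\mathcal S_i(Z)B_i=0$, every $Z>0$ satisfies
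$$\varphi(\mathcal R(Z))\le\frac{\rho^2}N\sum_i\varphi(\mathcal S_i(Z))\le\rho^2\varphi(Z).\tag{15}$$

(b) All rates are proportional to $\sigma$, so we may take $\sigma=1$. Suppose that $\rho^2=\gamma^2(1+1/k)$. We show that, for a suitable fixed $k$, (15) is impossible for large $n$. In this part, constants do not depend on $k$, although the required size of $n$ may.

Let $Y=k^{-1}\sum_{j<k}\gamma^{-2j}X_j$. By Lemmas 2 and 5, $1/C\le Y\le C$ in both models. Superadditivity gives $\mathcal R(Y)\ge\gamma^2(Y-I/k)$. The first inequality in (15) then yields
$$\sum_i\varphi(Y-\mathcal S_i(Y))\le C/k.$$
Moreover,
$$Y-\mathcal S_i(Y)=YP_i(P_iYP_i+E_i)^{-1}P_iY\ge YP_iY/C.$$
Hence $D=Y(P_1+P_2)Y$ satisfies $\varphi(D)\le C/k$. Define the admissible expressions
$$Z_0=I/k,\qquad Z_{j+1}=\mathcal R(Z_j+D).$$
By (15), $\varphi(Z_j)\le C_j/k$. We will find $J$, independent of $k$, such that $Z_J\ge1/C$ in the free model. Lemma 2 then gives $1/(2C)\le C_J/k$, which is false for large $k$.

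Say that a positive element, depending on $k$ and $n$, has *bulk* $r$ if its law gives mass at least $r$ to $[1/C,\infty)$, for all $k$ and all $n\ge n_0(k)$. By the min-max principle, bulk is preserved by increasing the element and by the maps $Z\mapsto Y^{\pm1}ZY^{\pm1}$. Subtracting an element whose support has trace $b$ lowers the bulk by at most $b$.

Let $\alpha_1,\dots,\alpha_m$ be the principal angles between $\operatorname{img}B_1$ and $\operatorname{img}B_2$. The nonzero eigenvalues of $P_1+P_2$ are the nonzero numbers among $1\pm\cos\alpha_l$, and $\operatorname{tr}(P_1-P_2)^2=2\sum_l\sin^2\alpha_l$. By hypothesis, a positive fraction of the angles is bounded away from zero. So $P_1+P_2$ has bulk $\beta+\delta$ for some $\delta>0$.

Suppose that $Z_j$ has bulk $r\ge0$. By (6), $Y^{-1}Z_jY^{-1}$ lies in $\mathcal D$ and is free from $P_1+P_2$. These two elements dominate constant multiples of free projections with traces at least $r$ and $\beta+\delta$. The law of a sum of two free projections depends only on their traces, and increases stochastically with them. By (F4), $Z_j+D$ has every bulk smaller than $\min\{1,r+\beta+\delta\}$.

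The support of $Z-\mathcal S_i(Z)$ has trace $m/n$. Thus $\mathcal S_i(Z_j+D)$ has every bulk smaller than $\min\{\kappa,r+\delta\}$. Take subprojections of its spectral projections in the diffuse algebra $W^*(\mathcal D,M_n)$. By (F2), $Z_{j+1}$ dominates a constant multiple of a free Poisson element of any prescribed rate
$$\nu<N\min\{\kappa,r+\delta\}.$$

Recall that $N\kappa>1$. If $N(r+\delta)>1$, choose $\nu>1$ to obtain $Z_{j+1}\ge1/C$. Otherwise choose $\nu=r+\delta\le1/2$, which shows that $Z_{j+1}$ has bulk $r+\delta$. Starting from $r=0$, the first alternative occurs within $\lceil1/\delta\rceil$ steps. This proves (b), with $1+\varepsilon=\sqrt{1+1/k}$.

(c) Here $n^{-1}\operatorname{tr}(P_1-P_2)^2\to2\beta\kappa$, so (b) applies. The $E_i$ are jointly distributed as $V_i'(V_iV_i')^{-1}V_i$, where the $V_i$ are independent $(n-m)\times n$ matrices with $\mathcal N(0,1/n)$ entries. The standard bounds on extreme singular values of Gaussian matrices give
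$$\sum_iE_i\le\frac{(\sqrt\lambda+1)^2}{(1-\sqrt\kappa)^2}+o(1),\qquad\sum_iA_i'E_iA_i\ge\sigma^2(\sqrt\lambda-1)^2-o(1).$$
Now use (15) with $Z=I$. ∎

Part (b) gives an interval of values of $\sigma$ on which $\gamma<1<(1+\varepsilon)\gamma$. For these values and large $n$, Algorithm 1 stabilises the DTSS under arbitrary switching, yet no choice of gains admits a CQLF.

The order $\sqrt N$ in (a) cannot be improved. For Gaussian $B_i$, $N>4$ and $\kappa=4/N$, we have $\gamma=\sigma\sqrt{3/(N-1)}$, whereas (c) gives $\liminf\gamma_n^{\rm quad}\ge\sigma(1-2/\sqrt N)/3$.

## 5. CONCLUSIONS

We have found the limit of the best rate achievable under arbitrary switching for Gaussian DTSSs with a fixed number of subsystems and proportionally many inputs. The limit is positive exactly when $p/n$ has a negative limit, and in that regime Lie-algebraic design is almost surely infeasible. For balanced systems, the rate has a closed form and static linear feedback approaches it. When this rate is positive and the input spaces stay apart, CQLF designs remain strictly worse.

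We have not determined whether static linear feedback is asymptotically optimal for unbalanced systems, or whether $\gamma_n^{\rm quad}$ converges. Non-Gaussian entries and quantitative bounds for finite $n$ also remain to be treated.
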